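# Solving Metric Markov Decision Processes in One Greedy Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that a deterministic Markov Decision Process (MDP) whose costs are distances between $n$ points can be solved in time independent of the discount factor and of the precision of the input. An earlier approximation scheme finds a policy within a factor $1+\epsilon$ of the optimum in time $\tilde O(n^{\log\log n/\epsilon})$ for points in the plane. We find an *optimal* policy with $O(n^2)$ operations in any metric space.

The algorithm puts a price on every action and repeatedly accepts the cheapest one. Its correctness is a single chain of inequalities, and the only property of the metric it uses is that a step can be retraced at the same cost.

## 1 Introduction

In a deterministic MDP an agent walks forever along the edges of a graph, and its $i$-th step is charged with weight $\gamma^i$, where $\gamma<1$ is the discount factor. A *policy* tells the agent which edge to take from each state. In a *metric* MDP the states are points, the agent may move from any point to any other, and a move costs its length.

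The usual time bounds for value iteration deteriorate as $\gamma$ approaches 1 or the input becomes more precise. The main theorem of [1] removes both dependencies for metric MDPs. It says that for $n$ points in the Euclidean plane and any fixed $\epsilon>0$, a policy whose cost from every state is at most $1+\epsilon$ times the optimum can be found in time $\tilde O(n^{\log\log n/\epsilon})$. The argument adapts the dissections and portals of Arora [2]. The theorem also follows from algorithms for general deterministic MDPs [3, 4], which must account for cycles of every length.

In this paper we prove the theorem without any geometric construction and without any search over cycles. The conclusion is also stronger. The policy is exactly optimal, the algorithm is deterministic and takes $O(n^2)$ operations, and the metric is arbitrary.

The idea is that an agent who has crossed an edge may shuttle back and forth on it forever. This gives an upper bound on the cost of an action even when the value of its destination is unknown. We show that the smallest available upper bound is always exact, so the states can be solved one at a time. The resulting algorithm is a label-setting method in the tradition of Dijkstra [5]. Its closest relative is the method of Andrews and Vladimirsky [6], which we discuss in section 5.

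Like the theorem of [1], our results concern deterministic transitions. We make no claim about the stochastic variant sketched there, or about its application to reinforcement learning.

## 2 Metric MDPs and Edge Prices

Let $S$ be a set of $n$ states and let $0\le\gamma<1$. The actions form a set of edges $E\subseteq S\times S$, with at least one edge leaving each state. The edge $(s,t)$ leads from $s$ to $t$ at cost $d(s,t)\geq 0$. We assume that the MDP is *reversible*:

$$(s,t)\in E\quad\Longrightarrow\quad (t,s)\in E\ \text{ and }\ d(t,s)=d(s,t).$$

The setting of [1], a fully connected graph with Euclidean distances, is a special case.

This section contains two elementary observations and our one lemma. Section 3 turns the lemma into an algorithm and completes the proof. No outside result is used.

### 2.1 Tight Edges and Shuttling

The cost of a walk $s_0,s_1,s_2,\dots$ is $\sum_i\gamma^i d(s_i,s_{i+1})$. Let $V^*(s)$ be the infimum of the costs of all infinite walks from $s$. A policy $\pi$ chooses an edge $(s,\pi(s))$ at each state, and $V^\pi(s)$ is the cost of the walk it generates from $s$. Splitting off the first edge of a walk gives the Bellman equation

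$$V^*(s)=\min_{t:\,(s,t)\in E}\big[d(s,t)+\gamma V^*(t)\big]. \tag{1}$$

Call an edge *tight* if it attains this minimum. A policy $\pi$ that uses only tight edges is optimal. Indeed, $\Delta=V^\pi-V^*$ then satisfies $\Delta(s)=\gamma\Delta(\pi(s))$, so $\max|\Delta|\le\gamma\max|\Delta|$ and $\Delta=0$.

For any edge $(s,t)$, reversibility provides the walk $t,s,t,s,\dots$, whose cost is $d(s,t)/(1-\gamma)$. This is an upper bound on $V^*(t)$, and therefore

$$d(s,t)+\gamma V^*(t)\ \le\ \frac{d(s,t)}{1-\gamma}. \tag{2}$$

### 2.2 Prices

Let $U\subseteq S$ be a nonempty set, thought of as the states whose values are still unknown. To each edge $(s,t)$ with $s\in U$ we assign the *price*

$$p_U(s,t)=\begin{cases} d(s,t)+\gamma V^*(t) & \text{if } t\notin U,\\[4pt] \dfrac{d(s,t)}{1-\gamma} & \text{if } t\in U.\end{cases} \tag{3}$$

Prices involve only the values of states outside $U$. Nevertheless, they reveal the value of a state inside it.

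**Lemma 1.** *Let $(s,t)$ have the lowest price among the edges that start in $U$. Then $(s,t)$ is tight and $V^*(s)=p_U(s,t)$.*

*Proof.* Let $u$ minimize $V^*$ over $U$, and let $(u,v)$ be a tight edge. If $v\notin U$, then $p_U(u,v)=V^*(u)$. If $v\in U$, then

$$V^*(u)=d(u,v)+\gamma V^*(v)\ge d(u,v)+\gamma V^*(u),$$

which rearranges to $p_U(u,v)\le V^*(u)$. In both cases,

$$p_U(s,t)\ \le\ p_U(u,v)\ \le\ V^*(u)\ \le\ V^*(s)\ \le\ d(s,t)+\gamma V^*(t)\ \le\ p_U(s,t).$$

The first inequality is the choice of $(s,t)$, the third is the choice of $u$, the fourth is (1), and the last follows from (2) and (3). The two ends agree, so equality holds throughout. □

## 3 The Greedy Procedure

Lemma 1 lets us remove one state from $U$. We begin with every state unknown and apply it $n$ times.

**Procedure** *Greedy*$(S,E,d,\gamma)$
**Input:** A reversible deterministic MDP

1. $U:=S$.
2. While $U\neq\emptyset$:
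   - (a) Among the edges that start in $U$, choose an edge $(s,t)$ of lowest price. Prices are computed from (3), with the stored values $V$ in place of $V^*$.
   - (b) Set $\pi(s):=t$, store the price of $(s,t)$ as $V(s)$, and remove $s$ from $U$.
3. Return $\pi$.

For example, take the points $0,2,5,6$ on a line, with $\gamma=3/4$. States $5$ and $6$ are removed first. They point to each other and have value $4$. At state $2$, the edge to its nearest neighbour $0$ now has price $8$, while the edge to $5$ has price $6$ and is accepted. Finally, state $0$ points to $2$ and has value $13/2$.

**Theorem 1.** *For every reversible deterministic MDP with $n$ states, and in particular for every metric MDP, Greedy returns a policy $\pi$ with $V^\pi(s)=V^*(s)$ for all $s$. It takes $O(n^2)$ distance evaluations, arithmetic operations and comparisons, regardless of the costs and of $\gamma$.*

*Proof.* We show by induction that $V=V^*$ outside $U$. This is vacuous at the start. If it holds before an iteration, the procedure uses the true prices (3). By Lemma 1 it then stores $V(s)=V^*(s)$ and selects a tight edge. Thus every edge of the final policy is tight, and the policy is optimal. The operations are counted in section 3.1. □

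### 3.1 Complexity Analysis

For each state in $U$ we record its cheapest outgoing edge and the price of that edge. Initializing these records takes $O(n^2)$ operations, and step 2(a) is a scan of at most $n$ records.

Removing $s$ from $U$ changes only the prices of edges that end at $s$, and by (2) none of these prices increases. Each remaining record is therefore updated by computing one new price and making one comparison. An iteration takes $O(n)$ operations, and the total is $O(n^2)$.

An optimal policy meets the guarantee $V^\pi\le(1+\epsilon)V^*$, and $n^2=O(n^{\log\log n/\epsilon})$ for every fixed $\epsilon$. This completes the proof of the main theorem of [1].

### 3.2 Rational Arithmetic

As in [1], we have so far treated a distance as a number that can be handled at unit cost. Euclidean distances may be irrational. If only rational arithmetic is allowed, it suffices to round them, and this is the only place where an approximation arises.

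**Corollary 1.** *Suppose that the states are points of $\mathbb Q^k$, that $d$ is Euclidean distance, and that $\gamma$ and $\epsilon\in(0,1]$ are rational. A policy with $V^\pi\le(1+\epsilon)V^*$ at every state can be found with $O(n^2(k+\log\frac1\epsilon))$ rational operations and comparisons, on numbers whose length is polynomial in that of the input.*

*Proof.* For each unordered pair of points, compute the rational numbers $d^2$ and $\lambda$, where $\lambda$ is their $\ell_1$ distance. Then $d\le\lambda\le kd$. Locate $d$ in $[0,\lambda]$ by $\lceil\log_2(k/\epsilon)\rceil$ bisections, each comparing the square of the midpoint with $d^2$. The upper endpoint $d'$ of the final interval satisfies $d\le d'\le(1+\epsilon)d$. Run *Greedy* with the symmetric costs $d'$. Writing the cost function as a subscript, we get

$$V^\pi_d\ \le\ V^\pi_{d'}\ =\ V^*_{d'}\ \le\ (1+\epsilon)V^*_d .$$

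The rounded costs have polynomial length. By induction, every price has the form $\sum_{i<j}\gamma^i d'_i+\gamma^jd'_j/(1-\gamma)$ for some $j<n$ and rounded costs $d'_0,\dots,d'_j$. Hence the prices have polynomial length as well. □

## 4 Other Action Graphs

It is remarked in [1] that the restrictions to the plane and to fully connected graphs can be lifted. Theorem 1 already covers every dimension and every undirected graph of actions.

It also extends to some directed graphs, because reversibility was used only to obtain (2). Suppose that every edge $(s,t)$ can be followed by some edge $(t,w)$ of no greater cost. Repeating this choice gives an infinite walk from $t$ whose steps all cost at most $d(s,t)$. So (2) holds, and the rest of the proof is unchanged.

For an arbitrary directed graph, (2) can fail and long cycles can be necessary. This case lies outside the hypotheses of the theorem of [1], and it is handled by a known argument. We include that argument for completeness and for comparison. It goes back to Papadimitriou and Tsitsiklis [3], and we follow the form in [7, Proposition 1].

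**Proposition 1.** *Without reversibility, an optimal policy can be found with $O(n^4)$ operations.*

*Proof.* Let $D_j(s,v)$ be the least cost of a walk from $s$ to $v$ with exactly $j$ edges, or $\infty$ if there is none. All entries with $j\le n$ are obtained in $O(n^4)$ operations from

$$D_{j+1}(s,v)=\min_{u:\,(u,v)\in E}\big[D_j(s,u)+\gamma^jd(u,v)\big].$$

We claim that

$$V^*(s)=\min_{v\in S,\ 0\le a<n,\ 1\le b\le n}\left[D_a(s,v)+\frac{\gamma^aD_b(v,v)}{1-\gamma^b}\right],$$

where terms with an infinite entry are omitted. Each term is the cost of a finite walk followed by endless repetitions of a closed walk, so it is at least $V^*(s)$. Conversely, a policy made of tight edges is optimal. Its walk from $s$ consists of a path with $a<n$ edges followed by repetitions of a cycle with $b\le n$ edges, and the corresponding term is at most $V^*(s)$. Evaluating the formula at all states takes $O(n^4)$ operations, after which we select a tight edge at each state using (1). □

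## 5 Related Work

The proof in [1] perturbs the points, builds a randomly shifted dissection, and bounds the cost of detours through portals. It then discretizes the values at the portals and bounds the error accumulated by a dynamic program. Theorems 1 and 2 of [1] are these two error estimates. Our proof needs neither of them, and it does not use the triangle inequality.

General deterministic MDPs have long been known to be solvable in strongly polynomial time. Madani, Thorup and Zwick [4] achieve $O(mn)$ time for $m$ edges, which is $O(n^3)$ on a fully connected instance. Post and Ye [8] analyze the simplex method, and Karczmarz [9] gives faster algorithms for edge-dependent discounts. The simplest earlier route to the theorem of [1] that we know is the argument of section 4. It is short, but it needs the decomposition of optimal walks into paths and cycles, a table indexed by pairs of states and walk lengths, a further minimization over that table, and a final pass to extract the policy. In our proof these steps are replaced by Lemma 1, which compares two edges and yields a value and an optimal action together.

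Fixing values in increasing order is Dijkstra's idea [5]. Andrews and Vladimirsky [6, section 2] apply it to randomly terminated, or equivalently discounted, processes in which every state has a self-loop costing no more than any edge that enters it. Their proof establishes that optimal paths exist and can be taken to come to rest, and then argues along those paths that states are accepted in a valid order.

A metric MDP in which the agent must move has no self-loops. One could nevertheless derive Theorem 1 from [6] by giving each state a loop that costs the distance to its nearest neighbour, and using shuttling to check that the values do not change. We therefore claim no novelty for label-setting under discounting. Our contributions are the observation (2), which makes it applicable to metric MDPs, and the direct proof in Lemma 1, which needs no description of optimal paths. The condition of section 4, that every edge can be followed by one of no greater cost, contains both reversibility and the self-loop assumption of [6].

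## 6 Conclusions

Deterministic metric MDPs can be solved exactly, for every discount factor, by a greedy pass that takes quadratic time. The proof rests on two facts. Every price is an upper bound on a value, because the agent can shuttle. The unknown state of least value has an edge whose price does not exceed that value. Together they force the lowest price to be exact.
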